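\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\allowdisplaybreaks

\begin{document}

\title{\bf Adaptive-to-model checking for regressions: when the covariates outnumber the observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Specification tests for parametric index models are built from fitted residuals. They therefore require either far fewer covariates than observations, or sparse coefficients. We show that consistent testing requires neither. With $p$ covariates and $n$ observations, we construct a test whose size tends to zero and whose power tends to one whenever $p\le n^{1+o(1)}$. The covariates have an unknown distribution with sub-exponential projections, the coefficients have bounded norm but may be dense, and the errors may be heteroscedastic. For a monotone null link, the test is consistent against all continuous monotone single-index alternatives, with no linearity condition. It also covers multiple-index nulls and alternatives under the inverse regression conditions of the adaptive-to-model integrated conditional moment test, whose known range is $p=o(n^{1/3}/\log n)$. At a fixed distance from the null, $p$ may be as large as $n^{1+\delta}$ for some $\delta>0$, although the index itself cannot then be estimated. Lower bounds show that the exponent one, the tail condition and the class of monotone links are all sharp, and that root-$n$ local power is lost once $p/n\to\infty$.
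\end{abstract}

\section{Introduction}

How many covariates can a regression have before its functional form can no longer be checked? The integrated conditional moment (ICM) test of Bierens (1982) already loses its power in moderate dimension. Stute and Zhu (2002) and Guo, Wang and Zhu (2016) avoided the dimensionality problem by weighting the residuals along a few estimated directions. Tan and Zhu (2022) carried this adaptive-to-model strategy over to a diverging number $p$ of covariates, and obtained a consistent ICM test for $p=o(n^{1/3}/\log n)$. This paper determines how fast $p$ may grow if any test is allowed.

We observe $n$ independent copies of $(X,Y)\in\R^p\times\R$, with law $P$ and regression function $m(X)=E(Y|X)$. The null hypothesis is the parametric multiple-index model
\begin{equation}\label{null}
m(X)=g(\beta_0^\top X,\vartheta_0)\quad\text{for some }\beta_0\in\R^{p\times d},\ \vartheta_0\in\Theta,
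\end{equation}
where $g$ is given. Under the alternative,
\begin{equation}\label{alt}
m(X)=G(B^\top X),\qquad B\in\R^{p\times q},
\end{equation}
where $G$, $B$ and $q$ are unknown. Both $d$ and $q$ stay fixed as $n$ grows. Misspecification is measured by
\[
\Delta(P)=\inf_{\beta,\vartheta}\big[E\{m(X)-g(\beta^\top X,\vartheta)\}^2\big]^{1/2}.
\]

The available tests of \eqref{null} fall into two groups. Those of Tan and Zhu (2022), Tan, Guo and Zhu (2025) and Hu, Li and Xia (2026) allow dense coefficients and keep $p$ far below $n$. Those of Shah and B\"uhlmann (2018), Jankov\'a et al.\ (2020) and Tan, Tang and Zhu (2026) allow $p>n$ and assume sparsity. Both groups start from a consistent estimator of $\beta_0$. For dense coefficients and $p/n\to\infty$ there is in general no such estimator. Even with normal covariates, every estimated direction may be asymptotically orthogonal to the true one. We then have neither usable residuals nor a direction to plot them against.

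We show that the model can be checked all the same, and that the critical dimension is
\[
p=n^{1+o(1)}.
\]
There are three parts to this conclusion.

First, one can estimate the joint distribution of $Y$ and certain projections of $X$ without being able to estimate their directions. A small example shows why. Let $T$ be bounded and $v=E\{XT(Y)\}$. The sample version $\hat v$ has an error of length about $\sqrt{p/n}$, but the error in any one direction is only of order $n^{-1/2}$. If $\hat v$ and $\hat v'$ come from separate parts of the sample, the average of $T(Y)(\hat v^\top X)(\hat v'^\top X)$ over a third part is unbiased for $E\{T(Y)(v^\top X)^2\}$. Its variance is $O\{n^{-1}(1+p/n)^2\}$, which vanishes for $p=o(n^{3/2})$. Longer products and iterated constructions only raise the power of $1+p/n$.

Second, the projections obtained by iteration adapt to the underlying model. They reproduce the regression function of every monotone single-index model, whatever the covariate distribution. They also reproduce every multiple-index model that satisfies the inverse regression conditions of Tan and Zhu (2022). This yields a consistent test for $p\le n^{1+o(1)}$ (Theorems~\ref{thm:null} and~\ref{thm:power}). For instance, a logistic regression can be tested against all other continuous monotone links with $p=n(\log n)^{10}$ covariates and dense coefficients. The covariates may be discrete, skewed or collinear.

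Third, these results cannot be extended (Theorem~\ref{thm:lower}). If $p\ge n^{1+\delta}$, some monotone alternative escapes every test. If the covariate tails are of order $\exp(-|x|^\alpha)$ with $\alpha<1$, one escapes already when $p/n$ is a power of $\log n$. If $p/n\to\infty$, every link that is not a monotone function of a single index escapes under some design.

Several ideas are borrowed. The closest work is that of Kong and Valiant (2018). They combined unbiased moment estimators with polynomial approximation to estimate explained variation from $o(p)$ observations, in linear regression and in logistic regression with normal covariates. Chen, Liu and Mukherjee (2024) used moments for generalized linear models with $p$ proportional to $n$, chiefly under normal designs. Statistics indexed by rooted trees appear in Montanari and Wein (2022) and Bonhomme et al.\ (2026). Generating directions by iteration goes back at least to Cook and Li (2002). It underlies the algorithms of Diakonikolas et al.\ (2025) and Damian, Lee and Bruna (2025) for normal covariates; see Diakonikolas, Kane and Ma (2026) for log-concave ones. Those algorithms learn the index or the regression function, which takes at least of order $p$ observations. Our use of monotonicity follows Kalai and Sastry (2009) and Gollakota et al.\ (2023). The lower bounds use hidden-direction distributions as in Diakonikolas, Kane and Stewart (2017).

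Section~2 develops the estimators. Section~3 constructs the test and establishes model adaptation. Section~4 treats size and power, Section~5 gives the lower bounds, and Section~6 discusses what remains open. Proofs are in the Appendix.

\section{Moment estimation}

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the $L^2(P)$ norm of a random variable. We put $[y]_M=\max\{-M,\min(y,M)\}$. Constants denoted by $C$ never depend on $n$, $p$ or $P$. Our basic condition involves a known constant $K$.

\medskip
(A1). $E\exp(|u^\top X|/K)\le2$ for every unit vector $u$, and $EY^4\le K^4$.
\medskip

For suitable $K$, the first requirement holds for sub-Gaussian covariates, and for log-concave covariates with bounded mean and covariance. No density, no independence between coordinates and no lower bound on the covariance is assumed. The error $Y-m(X)$ may depend on $X$ in any way.

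Let $\mathcal T$ consist of the functions $\cos(sy)$ and $\sin(sy)$ with $s$ rational. Consider all pairs $(T,I)$, where $T\in\mathcal T$ and $I$ is a finite, possibly empty, multiset of positive integers. List them once and for all as $(T_k,I_k)$, $k\ge1$, in such a way that all elements of $I_k$ are less than $k$. Repetitions are allowed. Define recursively
\begin{equation}\label{gen}
w_k=T_k(Y)\prod_{i\in I_k}v_i^\top X,\qquad v_k=E(Xw_k),\qquad \mu_k=Ew_k,\qquad s_k=1+\sum_{i\in I_k}s_i .
\end{equation}
When $I_k$ is empty, $v_k$ is an inverse regression vector. Otherwise it is an inverse regression vector in which earlier projections serve as additional responses. Put
\[
V_k=(v_1,\dots,v_k),\qquad \xi_k=V_k^\top X,\qquad \Gamma_k=V_k^\top V_k .
\]
Every entry $v_i^\top v_j=E(w_jv_i^\top X)$ of $\Gamma_k$ is one of the numbers $\mu_l$.

To estimate these quantities, divide the sample into blocks of size $N$. A copy of $\hat v_k$ is formed from $s_k$ blocks by the following recursion. For each $i\in I_k$, counted with multiplicity, form a copy of $\hat v_i$ from $s_i$ blocks reserved for that copy. Call the resulting independent vectors $a_1,\dots,a_r$. On the one remaining block $S$, set
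\begin{equation}\label{est}
\hat v_k=\frac1N\sum_{j\in S}X_jT_k(Y_j)\prod_{c=1}^ra_c^\top X_j,\qquad
\hat\mu_k=\frac1N\sum_{j\in S}T_k(Y_j)\prod_{c=1}^ra_c^\top X_j .
\end{equation}
To compute $\hat\mu_k$ we take $N=\lfloor n/s_k\rfloor$, and different values of $k$ reuse the same sample. Each $\hat\mu_k$ costs $O(np)$ operations. Substituting the $\hat\mu_l$ for the entries of $\Gamma_k$ gives an estimator $\hat\Gamma_k$.

\begin{theorem}\label{thm:moment}
Under (A1), for every $k$, every $p$ and every $n\ge s_k$,
\[
\|v_k\|\le C,\qquad E\hat\mu_k=\mu_k,\qquad \Var(\hat\mu_k)\le\frac Cn\Big(1+\frac pn\Big)^{s_k-1},
\]
where $C$ depends only on $k$ and $K$.
\end{theorem}

The next result passes from moments to arbitrary bounded continuous functions. The approximating coefficients do not depend on the design, so they can be fixed before the data are seen.

\begin{theorem}\label{thm:approx}
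Let $\varphi:\R^{1+k}\to\R$ be bounded and continuous, and let $\epsilon>0$. There are finitely many numbers $c_1,\dots,c_L$, depending only on $\varphi$, $\epsilon$ and $K$, such that
\[
\Big\|\varphi(Y,\xi_k)-\sum_{l=1}^Lc_lw_l\Big\|_2\le\epsilon
\]
for every law satisfying (A1), in every dimension. Consequently $\hat E\varphi=\sum_lc_l\hat\mu_l$ satisfies
\[
\mathbb P\{|\hat E\varphi-E\varphi(Y,\xi_k)|>2\epsilon\}\le Cn^{-1}(1+p/n)^s
\]
with constants $C$ and $s$ that depend only on $\varphi$, $\epsilon$ and $K$.
\end{theorem}

\section{The adaptive-to-model test}

Under the null we suppose that $\|\beta_0\|\le R$ for a known $R$. If the eigenvalues of $\Cov(X)$ are bounded away from zero, this only says that the indices have bounded variance. We also assume the following, under both hypotheses.

\medskip
(A2). The set $\Theta$ is a compact metric space and $g$ is continuous. Moreover $Eg(\beta^\top X,\vartheta)^4\le K^4$ for all $\|\beta\|\le2R$ and $\vartheta\in\Theta$.
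\medskip

After enlarging $K$, the moment bound follows from (A1) if $g$ has polynomial growth. It also holds for exponential links if $X$ is sub-Gaussian. Since $\Theta$ may be a compact set of link functions, semiparametric nulls are included.

For a bounded continuous function $F$ on $\R^k$, define the risk
\begin{equation}\label{risk}
r(F)=E\{F(\xi_k)^2-2YF(\xi_k)\}=\|m-F(\xi_k)\|_2^2-\|m\|_2^2 .
\end{equation}
We compare two classes of functions. The first is the set $\mathcal F_k$ of all $k$-Lipschitz maps from $\R^k$ to $[-k,k]$. The second consists of the truncated null regressions with $\beta=V_kA$, namely
\[
g_{A,\vartheta}(\xi)=[g(A^\top\xi,\vartheta)]_k,\qquad A\in\R^{k\times d},\quad\|A\|\le k,\quad\vartheta\in\Theta .
\]
The difference of the two risks is a penalized conditional moment of the null residual:
\[
r(g_{A,\vartheta})-r(F)=2E\{(Y-g_{A,\vartheta})(F-g_{A,\vartheta})\}-E(F-g_{A,\vartheta})^2 .
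\]
It depends only on the law of $(Y,\xi_k)$, so it can be estimated without computing any residual.

\subsection{The test statistic}

Fix a tolerance $\eta\in(0,1)$ and an integer $k$. By Theorem~\ref{thm:moment}, $\|V_k\|$ is bounded and the laws of $(Y,\xi_k)$ are uniformly tight under (A1). Both classes above are uniformly bounded, and compact for locally uniform convergence. We can therefore choose finite sets $\mathcal N_0$ and $\mathcal N_1$ with the following properties for all $P$ satisfying (A1).
\begin{itemize}
\item $\mathcal N_1\subset\mathcal F_k$, and each $F\in\mathcal F_k$ has some $F'\in\mathcal N_1$ with $|r(F)-r(F')|\le\eta$.
\item $\mathcal N_0$ is a set of pairs $(A,\vartheta)$ as above, one of which has $A=0$. Each pair $(A,\vartheta)$ has some $(A',\vartheta')\in\mathcal N_0$ with $|r(g_{A,\vartheta})-r(g_{A',\vartheta'})|\le\eta$ and $\|V_k(A-A')\|\le R/4$.
\end{itemize}
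Take $M=6kK^2/\eta$. Since $\|Y-[Y]_M\|_2\le K^2/M$, replacing $Y$ by $[Y]_M$ in \eqref{risk} changes these risks by at most $\eta/3$. For each of the finitely many functions $F$ involved, let $\hat r(F)=\hat E\varphi$, with $\varphi(y,\xi)=F(\xi)^2-2[y]_MF(\xi)$ and $\epsilon=\eta/3$ in Theorem~\ref{thm:approx}. The test statistic is
\begin{equation}\label{stat}
D_n=\min\big\{\hat r(g_{A,\vartheta}):(A,\vartheta)\in\mathcal N_0,\ \tr(A^\top\hat\Gamma_kA)\le2R^2\big\}-\min_{F\in\mathcal N_1}\hat r(F).
\end{equation}
We reject the null when $D_n>4\eta$. The sets and coefficients do not depend on $n$, $p$ or the data. For fixed $\eta$ and $k$, computing $D_n$ thus takes $O(np)$ operations. The covariates are never standardized, and the structural dimension $q$ is never estimated.

\subsection{Model adaptation property}

An \emph{index family} is a set of models $(P,G,B)$ of the form \eqref{alt}, in arbitrary dimensions $p$, with the following properties. Condition (A1) holds, $q$ is fixed, $\|B\|$ is uniformly bounded, and the links $G$ lie in a compact set of continuous functions. Compactness of a set of functions always refers to locally uniform convergence. A single continuous link qualifies, and so does the set of all links with $|G(0)|$ and Lipschitz constant below a given bound. A \emph{null family} is an index family with $G=g(\cdot,\vartheta_0)$, $B=\beta_0$ and $\|\beta_0\|\le R$.

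We call an index family \emph{accessible} if, for every $\epsilon>0$, there is an integer $k$ such that each member admits a matrix $A\in\R^{k\times q}$ with
\begin{equation}\label{access}
\|A\|\le k,\qquad\|V_kA\|\le\|B\|,\qquad P\{|G(B^\top X)-G(A^\top\xi_k)|>\epsilon\}\le\epsilon .
\end{equation}
The same then holds for all larger $k$, by adding zero rows to $A$. The vectors $v_i$ need not lie in the span of $B$, and without the linearity condition they generally do not.

\begin{theorem}\label{thm:adapt}
An index family is accessible under either of the following conditions.

(C1) $q=1$ and every link is monotone.

(C2) There is a uniformly bounded compact set of continuous functions on $\R$ such that, for each member and each column $b$ of $B$, some $T$ in this set satisfies $E[X\{T(Y)-b^\top X\}]=0$.
\end{theorem}

Condition (C1) places no restriction on the design. It covers linear, logistic, probit and Poisson regression, together with every continuous monotone distortion of their links. The single-index alternatives simulated by Tan and Zhu (2022) are of this kind.

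Condition (C2) is what inverse regression provides. Let $\tilde X$ be the standardized covariate vector and $F_Y$ the distribution function of $Y$. Put $\alpha_t=E\{\tilde XI(Y\le t)\}$. The cumulative slicing matrix of Zhu, Zhu and Feng (2010) is $\Omega=\int\alpha_t\alpha_t^\top dF_Y(t)$. Under the conditions of Tan and Zhu (2022), $\Omega$ spans the index space and its nonzero eigenvalues are bounded away from zero. Write $b^\top(X-EX)=\tilde b^\top\tilde X$, and let
\[
h(t)=\alpha_t^\top\Omega^+\tilde b,\qquad T_0(y)=\int I(y\le t)h(t)\,dF_Y(t),
\]
where $\Omega^+$ is the Moore--Penrose inverse. Then $E\{\tilde XT_0(Y)\}=\tilde b$ and $\int h^2dF_Y=\tilde b^\top\Omega^+\tilde b\le C$. The equation in (C2) therefore holds for the bounded function $T=T_0-ET_0(Y)+Eb^\top X$. If $Y$ has a uniformly bounded density, the Cauchy--Schwarz inequality gives $|T(y)-T(y')|\le C|y-y'|^{1/2}$. If $Y$ is integer valued, $T$ may be interpolated linearly between the integers. In both cases (C2) holds.

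\section{Asymptotic properties of the test statistic}

\subsection{Behaviour under the null hypothesis}

\begin{theorem}\label{thm:null}
Let $\mathcal H_0$ be an accessible null family satisfying (A2). For each $\eta\in(0,1)$ there are an integer $k\ge1/\eta$ and constants $C_\eta$ and $s_\eta\ge1$ such that, for all $n$ and all members of $\mathcal H_0$,
\begin{equation}\label{size}
\mathbb P(D_n>4\eta)\le C_\eta n^{-1}(1+p/n)^{s_\eta}.
\end{equation}
\end{theorem}

If $d=1$ and each $g(\cdot,\vartheta)$ is monotone, $\mathcal H_0$ may be taken to contain \emph{all} null models with $\|\beta_0\|\le R$ that satisfy (A1) and (A2). From now on, $k$ is tied to $\eta$ as in Theorem~\ref{thm:null}.

\subsection{Behaviour under the alternative hypotheses}

\begin{theorem}\label{thm:power}
Let $\mathcal H_0$ be as in Theorem~\ref{thm:null}. Let $\mathcal H_1$ be an accessible family satisfying (A2), on which $\Delta(P)\ge\rho>0$.

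(1) For all sufficiently small $\eta$, the probability $\mathbb P(D_n\le4\eta)$ is bounded on $\mathcal H_1$ by the right-hand side of \eqref{size}. Hence there is $\delta>0$ such that both error probabilities are uniformly $O(n^{-1/2})$ for $p\le n^{1+\delta}$.

(2) Suppose that $\limsup\log p/\log n\le1$. There is a sequence $\eta_n\to0$, not depending on $\mathcal H_1$ or $\rho$, for which the size tends to zero uniformly on $\mathcal H_0$ and the power tends to one uniformly on $\mathcal H_1$.

(3) In the setting of (2), let $\hat\sigma^2=n^{-1}\sum_{j=1}^nY_j^2+\min_{F\in\mathcal N_1}\hat r(F)$. Then $\hat\sigma^2-E\Var(Y|X)\to0$ in probability, uniformly on every accessible family.
\end{theorem}

Part (2) gives a single test that is consistent against all the alternatives in Theorem~\ref{thm:adapt}. It uses no knowledge of their links or their structural dimensions. Part (3) extends the estimation of unexplained variance from $o(p)$ observations (Kong and Valiant, 2018) to unknown nonlinear links under unknown non-normal designs.

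\section{Lower bounds}

Call a set of null models and a set of alternatives \emph{indistinguishable} if, for every sequence of tests, the largest type I error and the largest type II error sum to at least $1-o(1)$. In the next theorem, $K$ and $R$ are sufficiently large constants. In parts (1)--(3), the alternatives have bounded $\|B\|$, and $\Delta(P)$ equals a positive constant.

\begin{theorem}\label{thm:lower}
(1) Let $g:\R\to\R$ have polynomial growth and a positive continuous derivative. For every $\delta>0$ there is an increasing link $G$, equal to $g$ outside a bounded interval, with the following property. If $p\ge n^{1+\delta}$, there are indistinguishable null models with link $g$ and alternatives with link $G$, all with $X\sim N(0,I_p)$. They satisfy (A1) and (A2) with constants free of $\delta$. If $0<g<1$, the response may be taken to be binary.

\smallskip
In the remaining parts, the null hypothesis is the linear model.

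(2) Let $0<\alpha<1$, and weaken the first requirement of (A1) to $E\exp(|u^\top X|^\alpha/K)\le2$. There is an increasing Lipschitz link $G$ such that, if $p\ge n(\log n)^{9/\alpha}$, some alternatives with link $G$ are indistinguishable from the null.

(3) Let $G:\R^q\to\R$ be continuous, and not a monotone function of one linear form. If $p/n\to\infty$, some alternatives with link $G$ that satisfy (A1) are indistinguishable from linear models that satisfy (A1).

(4) Let $h$ be bounded and continuous. Suppose that $p/n\to\infty$, $0\le r_n\le1$ and $r_n=o(p^{1/4}n^{-1/2})$. Let $(X,\varepsilon)$ be standard normal, and let $X^{(1)}$ be the first covariate. Then
\[
Y=X^{(1)}+r_nh(X^{(1)})+\varepsilon
\]
is indistinguishable from linear models that satisfy (A1).
\end{theorem}

Theorems~\ref{thm:adapt}, \ref{thm:power}(2) and~\ref{thm:lower}(1) together identify the critical dimension.

\begin{corollary}\label{cor}
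Let $g$ be as in Theorem~\ref{thm:lower}(1), let $R\ge1$ and let $K$ be large enough. Consider models satisfying (A1) and (A2). The following statements are equivalent.

(a) Some sequence of tests has size tending to zero uniformly over all null models with $\|\beta_0\|\le R$, and power tending to one uniformly on every monotone single-index family with $\inf\Delta(P)>0$.

(b) $\limsup\log p/\log n\le1$.
\end{corollary}

The other parts of Theorem~\ref{thm:lower} concern the assumptions and the type of conclusion. By part (2), exponential tails are needed to reach the full range in (b). By part (3) and Theorem~\ref{thm:power}, when $n\ll p\le n^{1+o(1)}$, the links whose departures from linearity can be detected under every design are exactly the monotone functions of one index. By part (4), in this range no test that is valid for all designs can detect local alternatives even of order $n^{-1/4}$. The root-$n$ local power that Tan and Zhu (2022) obtain for small $p$ is therefore out of reach here.

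The proof of part (1) also shows that the index cannot be estimated. In that model, with the index uniform on the sphere, its inner product with any estimator of unit length is $O_p(\sqrt{n/p})$.

\section{Discussions}

A dense index model can be checked in a range of dimensions in which it cannot be fitted. The reason is that a test needs only the joint law of the response and a few projections, and this law is easier to estimate than the directions of projection. Normality of the covariates plays no part. What matters is that their projections are determined by their moments.

Our results concern consistency and the boundary of what is possible. The constants $k$, $C_\eta$ and $s_\eta$ that the proofs produce are very large, and the exponent $\delta$ in Theorem~\ref{thm:power}(1) is correspondingly small. We report no simulations, and we do not claim that \eqref{stat} performs well at ordinary sample sizes. For small $p$, the test of Tan and Zhu (2022) retains the advantages of bootstrap calibration and root-$n$ local power. Two natural open problems are the best dependence of $\delta$ on $\rho$, and the optimal local detection rate under an unknown design when $p/n$ tends to a constant.

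\section{Appendix}

\textbf{Proof of Theorem~\ref{thm:moment}.}
By (A1) and H\"older's inequality, fixed vectors $a_1,\dots,a_r$ satisfy
\begin{equation}\label{holder}
\Big\|\prod_{c=1}^ra_c^\top X\Big\|_2\le C\prod_{c=1}^r\|a_c\|,
\end{equation}
with $C$ depending on $r$ and $K$. Since $|T_k|\le1$, this gives $|u^\top v_k|\le C\prod_{i\in I_k}\|v_i\|$ for unit $u$. Hence $\|v_k\|\le C$ by induction. The expressions in \eqref{est} are multilinear in vectors that are independent of each other and of the block $S$. Unbiasedness of $\hat v_k$ and $\hat\mu_k$ thus follows by induction as well.

Put $\Lambda=1+p/N$. We show inductively that
\begin{equation}\label{ind}
\sup_{\|u\|=1}\Var(u^\top\hat v_k)\le CN^{-1}\Lambda^{s_k-1},\qquad E\|\hat v_k\|^2\le C\Lambda^{s_k}.
\end{equation}
Let $a_1,\dots,a_r$ be as in \eqref{est}, and let $u$ be a unit vector. By \eqref{holder}, independence and the induction hypothesis,
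\[
E\Var(u^\top\hat v_k\mid a_1,\dots,a_r)\le\frac CN\prod_cE\|a_c\|^2\le\frac CN\Lambda^{s_k-1}.
\]
The conditional mean $H=E(u^\top\hat v_k\mid a_1,\dots,a_r)$ is linear in each $a_c$. By \eqref{holder}, its coefficient vector has norm at most $C\prod_{c'\ne c}\|a_{c'}\|$. The Efron--Stein inequality gives
\[
\Var(H)\le C\sum_c\sup_{\|e\|=1}\Var(e^\top a_c)\prod_{c'\ne c}E\|a_{c'}\|^2\le\frac CN\Lambda^{s_k-2}.
\]
The sum is empty if $r=0$. Adding the last two displays proves the first bound in \eqref{ind}. The second follows from
\[
E\|\hat v_k\|^2\le\|v_k\|^2+Cp\,N^{-1}\Lambda^{s_k-1}.
\]
The same calculation, with the factor $u^\top X$ replaced by one, bounds $\Var(\hat\mu_k)$. Finally, $N\ge n/(2s_k)$. \hfill$\Box$

\bigskip
\textbf{Proof of Theorem~\ref{thm:approx}.}
Since the $\|v_i\|$ are bounded, (A1) and Jensen's inequality give $E\exp(2\gamma\|\xi_k\|)\le2$ for some $\gamma>0$ depending only on $k$ and $K$.

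Choose a cube outside which $(Y,\xi_k)$ has uniformly small probability. Multiply $\varphi$ by a continuous cutoff that equals one on this cube. Extend the result periodically, with a period that is a large integer multiple of $2\pi$. Its Fej\'er means are bounded by $\sup|\varphi|$ and converge to $\varphi$ uniformly on the cube. Thus, uniformly in $P$, the function $\varphi$ is within $\epsilon/2$ in $L^2(P)$ of a finite linear combination of products $T(y)\chi(\xi)$. Here $T\in\mathcal T$, and $\chi$ is the sine or cosine of a linear form.

Next we use the classical fact that the functions $Q(\xi)e^{-\gamma\|\xi\|}$, with $Q$ a polynomial, are dense in $C_0(\R^k)$. To see this, let a finite signed measure $\lambda$ annihilate them. The Fourier transform of $e^{-\gamma\|\xi\|}\lambda(d\xi)$ is real analytic on $\R^k$, and all its derivatives vanish at zero. Hence $\lambda=0$, and density follows from the Hahn--Banach theorem.

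For each $\chi$ and each $\epsilon'>0$ there is therefore a polynomial $Q$ with $|\chi-Q|\le\epsilon'e^{\gamma\|\xi\|}$ everywhere. This gives $\|T(Y)\{\chi(\xi_k)-Q(\xi_k)\}\|_2\le\sqrt2\,\epsilon'$. By \eqref{gen}, $T(Y)Q(\xi_k)$ is a finite combination of the $w_l$, with coefficients free of $P$. Taking $\epsilon'$ small proves the first assertion. The second follows from Theorem~\ref{thm:moment} and Chebyshev's inequality. If $n$ is too small to form the blocks, we set the estimator to zero, and the bound holds trivially for large $C$. \hfill$\Box$

\bigskip
\textbf{Proof of Theorem~\ref{thm:adapt}.}
Let $R_1$ bound $\|B\|$ on the family.

\emph{Step 1.} Let $\Phi$ be a uniformly bounded compact set of continuous functions on $\R^{1+q}$, and let $\zeta>0$. We show that there is an integer $k$ such that each member admits $A$ with $\|A\|\le k$, $\|V_kA\|\le\|B\|$ and
\begin{equation}\label{orth}
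\sup_{\varphi\in\Phi}\|E\{\varphi(Y,U)W\}\|\le\zeta,\qquad\text{where }U=A^\top\xi_k,\quad W=B^\top X-U .
\end{equation}
The argument is an energy increment, of the kind used for regularity lemmas (Lov\'asz and Szegedy, 2007).

For each $j$, let $A_j$ minimize $\|B-V_jA\|^2+\|A\|^2/j$. Let $J_j\in[0,R_1^2]$ be the minimum, and put $B_j=V_jA_j$. The usual ridge regression identities give
\[
\|A_j\|\le R_1\sqrt j,\qquad\|B_j\|\le\|B\|,\qquad\|B-B_j\|\le R_1,\qquad V_j^\top(B-B_j)=A_j/j .
\]
For $l>j$, evaluate the $l$th criterion at $A_j$ padded with zeros. The value is at most $J_j$. Since the criterion is quadratic, the value is also at least $J_l+\|B_l-B_j\|^2$. Hence
\begin{equation}\label{energy}
\|B_l-B_j\|^2\le J_j-J_l .
\end{equation}

Fix $\tau>0$ and $j$. The functions $\varphi(y,A^\top\xi)$ with $\varphi\in\Phi$ and $\|A\|\le R_1\sqrt j$ form a uniformly bounded compact set. By tightness, this set has a finite $\tau$-net in $L^2(P)$ that serves for all $P$ at once. Apply Theorem~\ref{thm:approx} to the net. Each $\varphi(Y,B_j^\top X)$ is then within $2\tau$ in $L^2(P)$ of a sum $\sum_{i\le L}c_iw_i$ with $\|c\|\le L$, where $L$ does not depend on the member or on $\varphi$.

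Choose an integer $l=l(j)>\max\{j,L,(LR_1/\tau)^2\}$. With $c$ padded with zeros,
\[
\Big\|E\Big\{\sum_{i\le L}c_iw_i\,(B-B_l)^\top X\Big\}\Big\|=\|(B-B_l)^\top V_lc\|=\|A_l^\top c\|/l\le\tau .
\]
The Cauchy--Schwarz inequality and (A1) now yield
\[
\|E\{\varphi(Y,B_j^\top X)(B-B_j)^\top X\}\|\le C(\tau+\|B_l-B_j\|),
\]
where $C$ depends only on $K$, $R_1$ and the uniform bound of $\Phi$.

Put $j_1=1$ and $j_{i+1}=l(j_i)$. By \eqref{energy}, for each member some $i\le i_*=\lceil R_1^2/\tau^2\rceil$ has $\|B_{j_{i+1}}-B_{j_i}\|\le\tau$. Take $\tau=\zeta/(2C)$ and $k\ge\max(j_{i_*},R_1\sqrt{j_{i_*}})$. Then $A=A_{j_i}$, padded with zeros, satisfies \eqref{orth}.

\emph{Step 2.} Assume (C1) and fix $\epsilon>0$. Write $Z=B^\top X$. Apply Step 1 to the functions $\varphi(y,u)=[y]_M-[G(u)]_M$, with $M$ and $\zeta$ to be chosen. We have $E(YW)=E\{G(Z)W\}$. Truncation at $M$ changes each of $Y$ and $G(Z)$ by at most $K^2/M$ in $L^2(P)$. Since $G$ is monotone and $W=Z-U$, the product $\{[G(Z)]_M-[G(U)]_M\}W$ has constant sign. Therefore
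\[
E\big\{|[G(Z)]_M-[G(U)]_M|\,|W|\big\}\le\zeta+C/M,
\]
with $C$ depending only on $K$ and $R_1$.

Both $Z$ and $U$ are projections of $X$ on vectors of length at most $R_1$. Hence there is $t$, free of $M$ and $\zeta$, with $P\{\max(|Z|,|U|)>t\}\le\epsilon/2$. By equicontinuity, there is $\omega>0$ such that every link satisfies $|G(z)-G(u)|\le\epsilon$ whenever $z,u\in[-t,t]$ and $|z-u|\le\omega$. If $M$ bounds all the links on $[-t,t]$, Markov's inequality gives
\[
P\{|G(Z)-G(U)|>\epsilon\}\le\frac\epsilon2+\frac{\zeta+C/M}{\epsilon\omega}.
\]
Large $M$ and small $\zeta$ give \eqref{access}.

\emph{Step 3.} Assume (C2). Apply Step 1 to the functions $\varphi(y,u)=T(y)-[u_a]_M$, where $1\le a\le q$ and $T$ ranges over the set in (C2). Let $T$ correspond to the $a$th column $b_a$ of $B$. Since $W_a$ is a linear form in $X$,
\[
EW_a^2=E\{W_a(b_a^\top X-U_a)\}=E[W_a\{T(Y)-U_a\}]\le\zeta+C/M .
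\]
Thus $E\|B^\top X-U\|^2$ can be made uniformly small. Tightness and equicontinuity of the links give \eqref{access}. \hfill$\Box$

\bigskip
\textbf{Proof of Theorem~\ref{thm:null}.}
Take $A$ as in \eqref{access}. By (A1) and (A2), both $m$ and $g(A^\top\xi_k,\vartheta_0)$ have fourth moment at most $K^4$. Hence
\[
\|m-g_{A,\vartheta_0}(\xi_k)\|_2\le(\epsilon^2+4K^2\sqrt\epsilon)^{1/2}+K^2/k .
\]
Choose first $\epsilon$ and then $k\ge1/\eta$, so that the square of the right-hand side is at most $\eta$.

Let $\mathcal E$ be the event that all the estimated risks in \eqref{stat} are within $\eta$ of their targets, and that $|\tr\{A^\top(\hat\Gamma_k-\Gamma_k)A\}|\le R^2/4$ throughout $\mathcal N_0$. By Theorems~\ref{thm:moment} and~\ref{thm:approx} and a union bound, every $P$ satisfying (A1) has
\begin{equation}\label{good}
\mathbb P(\mathcal E^c)\le C_\eta n^{-1}(1+p/n)^{s_\eta}.
\end{equation}

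Work on $\mathcal E$. The element $(A',\vartheta')$ of $\mathcal N_0$ associated with $(A,\vartheta_0)$ has $\|V_kA'\|\le5R/4$, so it meets the constraint in \eqref{stat}. By \eqref{risk}, the first minimum in \eqref{stat} is at most $3\eta-\|m\|_2^2$. The second is at least $-\eta-\|m\|_2^2$. Hence $D_n\le4\eta$. \hfill$\Box$

\bigskip
\textbf{Proof of Theorem~\ref{thm:power}.}
Put $e_k(P)=\inf_{F\in\mathcal F_k}\|m-F(\xi_k)\|_2$. We first show that $e_k\to0$ uniformly on any accessible family. If \eqref{access} holds at level $k_1$, then
\[
\|m-[G(A^\top\xi_{k_1})]_M\|_2\le K^2/M+\epsilon+2M\sqrt\epsilon .
\]
This is small if we take $M$ large and then $\epsilon$ small. The functions $[G(A^\top\xi)]_M$ with $\|A\|\le k_1$ form a compact set. By convolution with a narrow smooth kernel, they are approximated, uniformly on any given ball, by functions that are bounded by $M$ and have a common Lipschitz constant. Regarded as functions of the first $k_1$ coordinates, these belong to $\mathcal F_k$ for all large $k$. Tightness proves the claim.

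(1) On $\mathcal E$, every $A$ that meets the constraint in \eqref{stat} has $\|V_kA\|\le2R$. By (A2), such an $A$ satisfies $\|m-g_{A,\vartheta}(\xi_k)\|_2\ge\Delta(P)-K^2/k$. Also on $\mathcal E$,
\begin{equation}\label{second}
-\eta\le\min_{F\in\mathcal N_1}\hat r(F)+\|m\|_2^2\le e_k(P)^2+2\eta .
\end{equation}
Consequently
\[
D_n\ge(\rho-K^2/k)_+^2-e_k(P)^2-3\eta .
\]
Since $k\ge1/\eta$, the right-hand side exceeds $4\eta$ on all of $\mathcal H_1$ when $\eta$ is small enough. Now apply \eqref{good}, and take $\delta=1/(2s_\eta)$.

(2) For each fixed $\eta$, the bound \eqref{good} tends to zero. Let $j_n$ be the largest $j\le n$ for which this bound, with $\eta=1/j$, is at most $1/j$. Then $j_n\to\infty$, and $\eta_n=1/j_n$ has the stated properties.

(3) This follows from \eqref{good}, \eqref{second}, the identity $E\Var(Y|X)=EY^2-\|m\|_2^2$ and the bound $\Var(Y^2)\le K^4$. \hfill$\Box$

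\bigskip
\textbf{Proof of Theorem~\ref{thm:lower}.}
In each part it suffices to find mixtures of null samples and of alternative samples whose total variation distance tends to zero. We write $\|\cdot\|_{\rm TV}$ for the total variation norm of a signed measure.

Let $\phi$ be the standard normal density, and let $H_l$ be the orthonormal Hermite polynomials. We use four standard facts.
\begin{itemize}
\item For a standard normal vector $X$ and unit vectors $b,b'$, we have $E\{H_l(b^\top X)H_j(b'^\top X)\}=(b^\top b')^lI(l=j)$.
\item For $|\lambda|<1$, the density of $N(\lambda z,1-\lambda^2)$ with respect to $N(0,1)$ is $\sum_l\lambda^lH_l(z)H_l(\cdot)$ (Mehler's formula).
\item $|H_l(z)|\le(1+|z|)^l$, by the explicit expansion of $H_l$, and $|H_l(z)|\le2e^{z^2/4}$ (Cram\'er's inequality).
\item If $b$ is uniform on the unit sphere of $\R^p$ and $b'$ is a unit vector, then $\mathbb P(|b^\top b'|>\tau)\le2e^{-p\tau^2/2}$.
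\end{itemize}
For a scalar $Z$ and a unit vector $b$, put
\[
X_b(Z)=Zb+(I-bb^\top)X_0,
\]
where $X_0$ is an independent standard normal vector. In all the mixtures below, $b$ is uniform on the sphere and is common to the $n$ observations.

\emph{Step 1: a bound for parts (1) and (2).} Let $\nu$ be a bounded positive density with all moments finite. Let $a$ be a function with $|a|\le1/4$, and put $f=a\nu$. Consider two densities for $(Z,Y)$:
\[
\pi_0(z,y)=\tfrac12\nu(z)\{\phi(y)+\phi(y-2g(z))\},\qquad\pi_1(z,y)=\pi_0(z,y)+f(z)\psi(y),
\]
where $\psi(y)=\sqrt{\pi/2}\,\operatorname{sign}(y)\phi(y)$. Under both, $Z$ has density $\nu$. The regression of $Y$ on $Z$ is $g$ under $\pi_0$, and $G=g+a$ under $\pi_1$. We observe $(X_b(Z),Y)$. For $0\le i\le n$, let $\mathbb P_i$ be the mixture in which the first $i$ observations come from $\pi_1$ and the others from $\pi_0$.

Fix $i\ge1$. Let $\mathcal D$ be the data other than the $i$th observation, and let $\Pi$ be the posterior law of $b$ given $\mathcal D$. The joint law of $(b,\mathcal D)$ is the same under $\mathbb P_{i-1}$ and $\mathbb P_i$. Let $\sigma_b$ be the signed measure with density $(f/\phi)(b^\top x)$ with respect to $N(0,I_p)$. Since $\int|\psi|\le2$,
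\[
\|\mathbb P_i-\mathbb P_{i-1}\|_{\rm TV}\le2E\Big\|\int\sigma_b\,\Pi(db)\Big\|_{\rm TV}.
\]

Let $L_b$ be the density of $\mathcal D$ given $b$, with respect to the standard normal law. Let $\bar L$ be its average over $b$. Because $\pi_0$ and $\pi_1$ are bounded, $\log L_b\le\sum_{j\ne i}(C+Z_j^2+Y_j^2)$. The summands are independent and have bounded fourth moments. Hence $\mathbb P(\log L_b>c_0n)=O(n^{-2})$ for a constant $c_0$. Moreover $\mathbb P(\bar L<e^{-n})\le e^{-n}$.

Let $\Pi'$ be the restriction of $\Pi$ to the set where its density $L_b/\bar L$ is at most $e^{(c_0+1)n}$. The expected mass removed is $O(n^{-2})$. Put $\tau^2=2(c_0+2)n/p$, which is below one for large $n$. For every unit vector $b'$,
\begin{equation}\label{overlap}
\Pi'\{b:|b^\top b'|>\tau\}\le2e^{-n}.
\end{equation}
Applied to the posterior given a full sample, this also proves the remark on estimation in Section~5.

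Let $\tilde f$ be bounded with compact support. Put $c_l=\int\tilde fH_l$ and $S(t)=\sum_lc_l^2t^l$, so that $S(1)=\int\tilde f^2/\phi$. Under $N(0,I_p)$, the inner product of $(\tilde f/\phi)(b^\top x)$ and $(\tilde f/\phi)(b'^\top x)$ is $S(b^\top b')$. Replace $\Pi$ by $\Pi'$ and $f$ by $\tilde f$, and then use the Cauchy--Schwarz inequality and \eqref{overlap}. Summing over $i$ gives
\begin{equation}\label{hybrid}
\|\mathbb P_n-\mathbb P_0\|_{\rm TV}\le2n\Big[\int|f-\tilde f|+\{S(\tau)+2e^{-n}S(1)\}^{1/2}\Big]+O(n^{-1}).
\end{equation}

\emph{Step 2: part (1).} Take $\nu=\phi$, so that $X$ is standard normal. Fix an integer $r>4/\delta$. Let $f=\tilde f$ be a small multiple of the $r$th derivative of a nonzero smooth function with compact support. If the multiple is small enough, then $|a|\le1/4$ and $G'>0$. Integration by parts gives $c_l=0$ for $l<r$. Hence $S(\tau)\le S(1)\tau^r=O(n^{-r\delta/2})$, and \eqref{hybrid} tends to zero. Since $\psi$ is odd, $EY^4$ does not depend on $a$.

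It remains to check separation. The value $\Delta(P)$ is the infimum of $\|G(Z)-g(sZ+tZ')\|_2$ over real $s$ and $t$, where $Z$ and $Z'$ are independent standard normal variables. It does not depend on $p$ or $b$. Suppose that it is zero. Since $G$ and $g$ have the same range, $g^{-1}\{G(Z)\}$ is then a limit in probability of linear forms in $(Z,Z')$, and so is itself such a form. It equals $Z$ for large $|Z|$. This forces $a=0$, a contradiction.

If $0<g<1$, let $Y$ instead be Bernoulli with mean $g(Z)$ or $G(Z)$. Step 1 applies with $\psi(y)=2y-1$ on $\{0,1\}$, and with a fair coin as the reference law of $Y$.

\emph{Step 3: part (2).} Take $g(z)=z$ and $\nu(z)\propto\exp\{-(1+z^2)^{\alpha/2}\}$. The weakened tail condition then holds. We use a construction of Ingham (1934). Fix $\alpha'\in(\alpha,1)$, put $u_j=j^{-1/\alpha'}$ and $\bar u=\sum_ju_j<\infty$, and define
\[
f_0(z)=\cos(2\bar uz)\prod_{j\ge1}\frac{\sin(u_jz)}{u_jz}.
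\]
All the factors are bounded by one in absolute value, and at least $\lfloor(|z|/e)^{\alpha'}\rfloor$ of them are bounded by $1/e$. The $j$th factor of the product has derivative bounded by $u_j$. Thus
\[
|f_0(z)|+|f_0'(z)|\le C\exp\{-(|z|/e)^{\alpha'}\}.
\]
Furthermore, $f_0$ is the characteristic function of a law supported on $\{\bar u\le|x|\le3\bar u\}$. Its Fourier transform vanishes near zero, so all its moments are zero.

Let $f$ be a small multiple of $f_0$, so that $a=f/\nu$ satisfies $|a|,|a'|\le1/4$. Then $G(z)=z+a(z)$ is increasing and Lipschitz. The variable $a(Z)$ is orthogonal to all linear forms in $X$, so $\Delta(P)=\|a(Z)\|_2>0$.

Let $t_n=(\log n)^{2/\alpha}$, $\tilde f=fI(|z|\le t_n)$ and $L=\lceil\log n\rceil$. For large $n$ and $|z|>t_n$ we have $L\log(1+|z|)\le|z|^\alpha/2$. Since $\int fH_l=0$, it follows for $l<L$ that
\[
|c_l|\le\int_{|z|>t_n}|f(z)|(1+|z|)^L\,dz\le C\exp\{-(\log n)^2/4\}.
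\]
The same bound holds for $\int|f-\tilde f|$. For $l\ge L$ we use $|c_l|\le(1+t_n)^l$. The assumption on $p$ gives $\tau(1+t_n)^2\to0$. Hence $S(\tau)$ vanishes faster than any power of $n$. Finally $S(1)\le Ce^{t_n^2/2}$, so \eqref{hybrid} tends to zero.

\emph{Step 4: a bound for parts (3) and (4).} From now on, $b$ and $X_0$ lie in $\R^{p-1}$. Let $(J,Z)$ be a pair with $Z$ uniformly bounded, and put $d_l=E[E\{H_l(Z)|J\}^2]$. We claim that if
\begin{equation}\label{cond}
n/p\to0\qquad\text{and}\qquad nd_1/\sqrt p\to0,
\end{equation}
then the mixture of $n$ copies of $(J,X_b(Z))$ and the law of $n$ copies of $(J,X_0)$ are at total variation distance $o(1)$.

First replace $Z$ by $\lambda Z+\sqrt{1-\lambda^2}\,Z'$, where $0<\lambda<1$ and $Z'$ is an independent standard normal variable. Let $t=b^\top b'$, with $b'$ an independent copy of $b$. By Mehler's formula, the likelihood ratio of the mixture has second moment
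\[
E\Big\{\sum_ld_l(\lambda^2t)^l\Big\}^n .
\]
We have $d_0=1$, and $d_l\le C$ by Cram\'er's inequality. The inner sum is therefore bounded in absolute value by
\[
1+d_1|t|+\frac{Ct^2}{1-t^2}\le e^{d_1|t|}(1-t^2)^{-C},
\]
for a constant $C\ge1$. Under \eqref{cond}, the tail bound for $t$ gives $Ee^{2nd_1|t|}\to1$. Since $t^2$ has the beta distribution with parameters $1/2$ and $p/2-1$,
\[
E(1-t^2)^{-2Cn}=\frac{\mathrm B(1/2,\,p/2-1-2Cn)}{\mathrm B(1/2,\,p/2-1)}\to1 .
\]
By the Cauchy--Schwarz inequality, the second moment tends to one, uniformly in $\lambda$. Now let $\lambda\to1$. Total variation distance is lower semicontinuous under weak convergence, and the claim follows.

\emph{Step 5: part (3).} We first note that $G$ fails to be monotone along some line. Otherwise $\{G<c\}$ and its complement would be convex for every $c$. Each set $\{G<c\}$ would then be empty, the whole space or an open half-space. Nested half-spaces share a normal vector, so $G$ would be a monotone function of one linear form.

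By the intermediate value theorem, there are therefore $z_0,e\in\R^q$ and $s_-<0<s_+$ with
\[
G(z_0+s_-e)=G(z_0+s_+e)=y_1\ne y_0=G(z_0).
\]
Let $J$ be a fair coin. If $J=0$, set $Z=0$. If $J=1$, give $Z$ the mean-zero law on $\{s_-,s_+\}$. Put
\[
X=(1,X_b(Z)^\top)^\top,\qquad Y=y_J+\varepsilon,
\]
with an independent standard normal error. Then $m(X)=G(z_0+Ze)=G(B^\top X)$, where $B^\top=(z_0,\,eb^\top)$. Since $E(Z|J)=0$, the variable $m(X)$ is uncorrelated with $X$. Hence $\Delta(P)=|y_1-y_0|/2$.

Here $d_1=0$, and $Y$ is generated from $J$ alone. By Step 4, these alternatives are indistinguishable from the model in which $X=(1,X_0^\top)^\top$ is independent of $Y$. That is a linear model with an intercept only. All these laws satisfy (A1).

\emph{Step 6: part (4).} Let $J$ be standard normal, $Z=r_nh(J)$ and $Y=J+Z+\varepsilon$. With $X=(J,X_0^\top)^\top$ we obtain the stated alternative. With $X=(J,X_b(Z)^\top)^\top$ we obtain a linear model that satisfies (A1) and has $\beta_0=(1,b^\top)^\top$. Since $d_1=O(r_n^2)$, condition \eqref{cond} holds, and Step 4 applies. \hfill$\Box$

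\end{document}
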